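# Lower bounds for randomized linearization algorithms for nonlinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that solve a nonlinear saddle-point problem by means of linear saddle-point systems are studied. The nonlinearity is known and acts componentwise, with slopes in $[1,\kappa]$. The constraint matrix is accessible only through exact linear solves, whose right-hand sides and symmetric positive-definite leading blocks may be chosen adaptively and at random. For $\kappa\ge2$, in even dimensions exceeding a fixed power of $\kappa/\varepsilon$, a relative error $\varepsilon\le\frac12$ is shown to require more than $\frac1{16}\sqrt\kappa\log\frac1{2\varepsilon}-1$ solves in the worst case. A fixed leading block already attains the order $\sqrt\kappa\log(1/\varepsilon)$. In the same model, randomized algorithms for linear programming are shown to require $n^c$ solves, for a small absolute constant $c>0$.

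*2020 Mathematics subject classification*: primary 65H10; secondary 65F10, 68Q17, 90C05.

*Keywords and phrases*: lower bounds, nonlinear saddle-point problems, randomized algorithms, Uzawa algorithm, weighted least squares.

## 1. Introduction

This paper concerns the number of linear solves needed for the system

$$F(x)+B^Ty=f,\qquad Bx-Cy=g.\tag{1.1}$$

Here $B\in\mathbb R^{m\times n}$ has rank $m$, the matrix $C$ is symmetric positive semi-definite, and $F$ is strongly monotone. We consider the componentwise maps

$$F(x)_i=x_i+(\kappa-1)\psi(x_i),\tag{1.2}$$

where $\psi$ is nondecreasing and 1-Lipschitz, $|\psi(t)|\le1$ and $|\psi(t)-t|\le t^2$. An example is $\psi=\tanh$.

Inexact Uzawa methods for linear $F$ were analysed by Elman and Golub [13] and by Bramble, Pasciak and Vassilev [8]. Their extensions by Chen [10] and by Hu and Zou [15] involve a nonlinear inner problem. Li, Huang and Li [17] removed that problem by linearizing:

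$$\begin{aligned}x_{i+1}&=x_i+F'(x_i)^{-1}(f-F(x_i)-B^Ty_i),\\ y_{i+1}&=y_i+Q_B^{-1}(Bx_{i+1}-Cy_i-g).\end{aligned}\tag{1.3}$$

Their analysis is local, and they identify the choice of the Schur complement preconditioner $Q_B$ as the remaining difficulty.

Suppose that this difficulty disappears, so that we can solve

$$\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}\begin{pmatrix}x'\\y'\end{pmatrix}=\begin{pmatrix}f'\\g'\end{pmatrix}\tag{1.4}$$

exactly for any symmetric positive-definite $A$. How many such solves does (1.1) cost? With the fixed block $A=\kappa I$, Nesterov's acceleration needs $O(\sqrt\kappa\log(1/\varepsilon))$. One might expect a good choice of linearizations to do much better, since a linear problem takes one solve for every $\kappa$.

We prove that, when $B$ is accessible only through (1.4), no choice improves this order independently of the dimension (Theorem 3.8). The algorithm may be randomized, may perform unlimited computation, and may use dense and arbitrarily ill-conditioned symmetric positive-definite blocks $A$. The hard problems have $BB^T=I$, $C=0$ and dimension polynomial in $\kappa/\varepsilon$.

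Linear solves are also the usual unit of cost for interior-point methods [16, 20] and reweighted least squares [1, 14]. The lower bounds in [2, 25] concern particular families of interior-point methods. Our construction gives a bound $n^c$ for every randomized algorithm that accesses the constraints through (1.4) (Theorem 4.1). We know of no earlier polynomial bound for this class.

The closest results concern other oracles. Randomized lower bounds for matrix–vector products are proved in [9, 12, 22], but their hard problems are linear. In the second-order lower bounds of [3], the nonlinear function is itself the unknown object. Here it is known, and each answer depends on the whole of $B$ through a matrix inverse.

Several ingredients are borrowed. The tridiagonal chain is classical [19], and hiding a chain in random directions is standard [26]. We hide it in a Gaussian matrix with negatively spiked covariance, as in the model of [4], and expose that matrix by successive conditioning, as in [5, 7]. The main step is to represent each exact solve, up to a controlled change of measure, as an observation with Gaussian noise. This representation resembles the Gaussian min–max reduction [24], and its proof uses the Jacobian underlying the Steiner formula for cones [18].

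Section 2 defines the algorithms and the random problems. Section 3 contains the analysis, and Section 4 treats linear programming.

## 2. Algorithms

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|x\|_G=(Gx,x)^{1/2}$. The density of $\mathcal N(0,G)$ on the Euclidean space under consideration is $\phi_G$, and $\phi=\phi_I$.

We use three known facts, with an absolute constant $c_*>0$.

**(F1)** (Hoeffding and Hanson–Wright inequalities; see [21].) Let $\chi$ have independent centred coordinates, each standard Gaussian or bounded by $b\ge1$. For every vector $a$, matrix $G$ and $u>0$,

$$\Pr\{|(a,\chi)|>u\}\le2\exp\Big(-\frac{c_*u^2}{b^2\|a\|^2}\Big),$$

$$\Pr\{|(G\chi,\chi)-\mathbb E(G\chi,\chi)|>u\}\le2\exp\Big(-c_*\min\Big\{\frac{u^2}{b^4\|G\|_F^2},\frac{u}{b^2\|G\|}\Big\}\Big).$$

**(F2)** ([11].) If $P_0$ projects orthogonally onto a uniformly random subspace of $\mathbb R^n$ of dimension $n/2$, and $\|a\|=1$, then $\Pr\{|(P_0a,a)-\frac12|>u\}\le2e^{-c_*nu^2}$.

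**(F3)** (Kashin's theorem; see [23].) With probability at least $1-e^{-c_*n}$, every vector $z$ in such a subspace satisfies $\|z\|_1\ge c_*\sqrt n\|z\|$.

Our class of methods is as follows. All choices are measurable functions of the given data, the earlier answers and an independent random seed.

**ALGORITHM 1.** The data $F,C,f,g$ are given. At each of $k$ steps, choose a symmetric positive-definite $A$ and vectors $f',g'$, and receive the solution of (1.4). Finally, return a vector $\hat x$.

If $BB^T=I$ and $C=0$, one solve applies $B$, $B^T$ or $(BA^{-1}B^T)^{-1}$ to a vector. Evaluating or inverting $F$ or $F'$ is free. Thus Algorithm 1 includes Newton's method, and also (1.3) when $Q_B$ is a multiple of $BB^T$ or the exact Schur complement.

**REMARK 2.1.** The solution $x^*$ of (1.1)–(1.2) minimizes $\Phi(x)-(f,x)+\Psi(x)$, where $\nabla\Phi=F$ and $\Psi(x)=\sup_y\{(Bx-g,y)-\frac12(Cy,y)\}$. A proximal step for $\Psi$ is one solve with $A=\kappa I$. After $j$ steps, the accelerated method of [6] has objective error at most $2\kappa\|x_0-x^*\|^2/(j+1)^2$. By strong convexity, $\lfloor4\sqrt\kappa\rfloor$ steps halve the distance to $x^*$. Starting from zero and restarting therefore gives $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ within $4\sqrt\kappa\lceil\log_2(1/\varepsilon)\rceil$ solves.

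The analysis uses a second class, which refers only to $V=\operatorname{range}B^T$.

**ALGORITHM 2.** For $t=1,\dots,T$, choose a symmetric positive-definite $D_t$ and a vector $p_t$, and receive

$$v_t=\arg\min_{v\in V}\|p_t-v\|_{D_t},\qquad r_t=D_t(p_t-v_t).$$

Put $W_t=\operatorname{span}\{v_1,\dots,v_t\}\subset V$ and $R_t=\operatorname{span}\{r_1,\dots,r_t\}\subset V^\perp$. Step $t$ is *redundant* if the minimizer of $\|p_t-v\|_{D_t}$ over $R_{t-1}^\perp$ lies in $W_{t-1}$.

We now construct the random problems. Let $n=2m$ and $N=n^\delta$. The symbol $O^*(u)$ denotes a quantity bounded by $N^bu$, where $b$ is an absolute constant independent of $\delta$. Throughout, $\delta>0$ is a sufficiently small absolute constant and $n$ is sufficiently large.

Let $L$ be an integer with $4\le L\le N^{1/2}$, and let $0\le q\le1-1/L$. Define symmetric $L\times L$ matrices, indexed from zero, by

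$$4(Ka,a)=\sum_{j=1}^{L-1}(a_j-a_{j-1})^2+(1-q)a_{L-1}^2,\qquad J=2I-K,\qquad E=2(I-J^{-1}).\tag{2.1}$$

The matrix $J$ is tridiagonal. The Cauchy–Schwarz inequality gives $(4L^3)^{-1}I\preceq K\preceq I$. Hence $E\succeq0$ and $I-E=KJ^{-1}\succeq K/2$.

Let $H=(h_0,\dots,h_{L-1})\in\mathbb R^{n\times L}$ have independent entries, equal to $\pm N/\sqrt n$ with probability $1/(2N^2)$ each, and zero otherwise. Let $Z$ be the index set of its nonzero rows. Call $H$ *regular* if

$$\|H^TH-I\|\le n^{-1/3},\qquad |Z|\le2Ln/N^2.\tag{2.2}$$

By (F1), this holds with probability $1-O(n^{-2})$. For regular $H$ put

$$\Sigma=I-HEH^T,\qquad\text{so that}\quad N^{-3}I\preceq\Sigma\preceq I.\tag{2.3}$$

Otherwise put $\Sigma=I$.

Given $H$, let $V$ be the span of $m$ independent $\mathcal N(0,\Sigma)$ vectors, and let the rows of $B$ be a uniformly random orthonormal basis of $V$. Let $P$ be the orthogonal projector onto $V^\perp=\ker B$. We take $C=0$ and $g=0$, and $f$ will be a fixed multiple of $h_0$. Both algorithms are given $h_0$ and all the parameters.

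## 3. Complexity analysis of the algorithms

We begin with six lemmas.

**LEMMA 3.1.** *For these random problems, Algorithm 1 with $k$ solves can be simulated by Algorithm 2 with $T=2k+1$ steps, provided $T<m$. The joint law of $(H,V,\hat x)$ is unchanged, no step is redundant, and $P\hat x\in R_T$.*

**PROOF.** To solve (1.4), form $u=B^Tg'$ and make the query $(D,p)=(A^{-1},f'-Au)$. Its answer $(v,r)$ gives $x'=u+r$ and $y'=Bv$.

The random isometry $B:V\to\mathbb R^m$ can be generated as needed. Suppose that it has been defined on $U\subset V$. The image of a new unit vector of $V\cap U^\perp$ is a uniform unit vector of $(BU)^\perp$, which costs no query. The preimage of a unit vector of $(BU)^\perp$ is a uniform unit vector of $V\cap U^\perp$. It is obtained by projecting a Gaussian vector onto $V$ with one query, removing its component in $U$, and normalizing. Thus each solve costs at most two queries. The final query $(I,\hat x)$ has residual $P\hat x$.

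A redundant query can be answered without consulting $V$, and its residual belongs to $R_{t-1}$. Replace it, and any unused step, by $(I,p)$ with $0\ne p\perp R_{t-1}+W_{t-1}$. □

**LEMMA 3.2.** *Fix a regular $H$ and a unit vector $\beta\in\mathbb R^L$. With probability $1-O(n^{-2})$,*

$$H^TPH=\tfrac12J+O(n^{-1/3}),\qquad PH\beta=H\alpha+u,$$

*where $\alpha=\frac12J\beta+O(n^{-1/3})$, $\|u\|\le2$ and $\|u\|_\infty\le n^{-1/2}\log n$.*

**PROOF.** Put $\hat H=H(H^TH)^{-1/2}$ and $\Delta=\hat H^T\Sigma\hat H=I-E+O(n^{-1/3})$. In an orthonormal basis extending $\hat H$, the space $V$ is the range of $\binom{\Delta^{1/2}G_1}{G_2}$, with $G_1,G_2$ standard Gaussian. The Woodbury identity gives

$$\hat H^TP\hat H=(I+\Delta^{1/2}\Theta\Delta^{1/2})^{-1},\qquad\Theta=G_1(G_2^TG_2)^{-1}G_1^T.$$

The same identity with $\Delta=I$ shows that $(I+\Theta)^{-1}$ is a corner of a uniformly random projector of rank $n/2$. By (F2) and polarization, $\Theta=I+O(n^{-1/3})$ with the stated probability. Since $(2I-E)^{-1}=J/2$, the first assertion follows.

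Take $\alpha=(H^TH)^{-1}H^TPH\beta$, so that $u\perp\operatorname{range}H$ and $\|u\|\le2$. The law of $V$ is invariant under orthogonal maps that fix $\operatorname{range}H$ pointwise. Hence the direction of $u$ is uniform in $(\operatorname{range}H)^\perp$. The spherical tail bound and a union bound over the coordinates finish the proof. □

The next two lemmas describe a single solve. Let $\mathcal X$ be a Euclidean space and let $0\prec\Lambda\preceq I$. Let $d\ge1$, let $D\succeq0$ have rank greater than $d+1$, and suppose that $Dp\ne0$. When $(Dw,p)>0$, define

$$\sigma=\frac{(Dw,p)}{(Dw,w)},\qquad r=D(p-\sigma w),\qquad S=D-\frac{Dww^TD}{(Dw,w)}.\tag{3.1}$$

Let $\Omega$ be the open set of $w$ for which $(Dw,p)>0$ and $r\ne0$. We have $S\succeq0$ and $(w,r)=0$. Differentiating the last identity shows that

$$\text{the derivative of }r\text{ in a direction }u\perp r\text{ is }-\sigma Su.\tag{3.2}$$

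Let $X$ have $d+1$ independent $\mathcal N(0,\Lambda)$ columns. Almost surely the minimizer $b$ of $\|p-Xb\|_D$ is unique and nonzero, and $D(p-Xb)\ne0$. Complete $\theta=b/\|b\|$ to an orthogonal matrix $(\theta,O_\theta)$ by a fixed rule, and put

$$w=X\theta,\qquad X'=XO_\theta.$$

Then $w\in\Omega$, $Xb=\sigma w$ and $X'^Tr=0$.

Write $\operatorname{sym}_d(G)$ for the $d$th elementary symmetric function of the eigenvalues of $G$. Let $\omega_d=(2\pi)^{-d/2}|\mathbb S^d|$.

**LEMMA 3.3.** *For $w\in\Omega$, let $Y$ have $d$ independent columns with law $\mathcal N(0,\Lambda)$ conditioned to lie in $r^\perp$, and let $\Lambda_r$ be their covariance. For every measurable $G\ge0$,*

$$\mathbb E\,G(w,X')=\omega_d\int_\Omega\phi_\Lambda(w)\Big(\frac{\sigma}{\|r\|_\Lambda}\Big)^d\,\mathbb E\big[G(w,Y)\det(Y^TSY)\big]\,dw.\tag{3.3}$$

*Moreover, for fixed $w$ and every integer $l\ge1$,*

$$\mathbb E\det(Y^TSY)=d!\operatorname{sym}_d(\Lambda_rS),\qquad\|\det(Y^TSY)\|_{L^l}\le(ed)^l\,\mathbb E\det(Y^TSY).\tag{3.4}$$

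**PROOF.** For an arbitrary $\theta\in\mathbb S^d$, put $w=X\theta$ and $Y=XO_\theta$. By the normal equations, $\theta$ is the direction of the minimizer exactly when $w\in\Omega$ and $Y^Tr=0$. These conditions almost surely have one solution. By (3.2), the Jacobian of the $d$ equations with respect to $\theta$ at that solution has absolute value $\sigma^d\det(Y^TSY)$. It is positive because $\det(X^TDX)=(Dw,w)\det(Y^TSY)$.

Apply the coarea formula, in its Kac–Rice form, to these equations. For fixed $\theta$, the vector $w$ and the columns of $Y$ are independent $\mathcal N(0,\Lambda)$ vectors. Given $w$, the density of $Y^Tr$ at zero is $(2\pi)^{-d/2}\|r\|_\Lambda^{-d}$, and conditioning on $Y^Tr=0$ gives the law in the statement. The resulting integrand does not depend on $\theta$. Integration over $\mathbb S^d$ proves (3.3).

Diagonalizing $\Lambda_r^{1/2}S\Lambda_r^{1/2}$ and using the Cauchy–Binet formula expresses $\det(Y^TSY)$ as a combination of squared $d\times d$ standard Gaussian determinants. The coefficients are nonnegative and have sum $\operatorname{sym}_d(\Lambda_rS)$. Each squared determinant is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$, and

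$$\mathbb E(\chi_j^2/j)^l=\prod_{i<l}(1+2i/j)\le e^{l^2/j}.$$

Minkowski's inequality and $\sum_{j\le d}1/j\le\log(ed)$ give (3.4). □

**LEMMA 3.4.** *Fix $s>0$, and put $\rho=sr/\|r\|$ and $z=w-\rho$. The map $w\mapsto z$ is injective on $\Omega$. At the image of any point where $\sqrt d\le\|\rho\|_\Lambda\le\sqrt d+2$, the density of the random vector $z$ is at most*

$$O(\sqrt d)\,(\det\Lambda)^{-1/2}\phi(w-\Lambda\rho).$$

*The constant is absolute; in particular it does not depend on $D$ or $p$.*

**PROOF.** The closed convex cones $\mathcal C_b=\{u:b\|u\|_D\le(Du,p)\}$, $b>0$, are nested. For $b=(Dw,p)/\|w\|_D$, the vector $-r$ is an outward normal to $\mathcal C_b$ at $w$. Thus $w$ is the unique nearest point of this cone to $z$, at distance $s$. If two points have the same image, both lie in the larger of their two cones and both are nearest points. They therefore coincide.

Let $\Pi$ project orthogonally onto $r^\perp$, and let $\tau=s\sigma/\|r\|$. The derivative of $\rho$ takes values in $r^\perp$. By (3.2), the Jacobian of $w\mapsto z$ is consequently

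$$\det(I+\tau\Pi S\Pi)\ge\tau^d\operatorname{sym}_d(\Pi S)\ge\tau^d\operatorname{sym}_d(\Lambda_rS),$$

where we used $\Lambda_r\preceq\Pi$. Put $\nu=\|\rho\|_\Lambda$. Lemma 3.3 now bounds the density of $z$ by

$$\omega_d\,d!\,\nu^{-d}\phi_\Lambda(w)=\omega_d\,d!\,\nu^{-d}e^{\nu^2/2}\phi_\Lambda(w-\Lambda\rho).$$

The equality follows from $(w,\rho)=0$.

By Stirling's formula, $\omega_dd!=2^{1+d/2}\Gamma(1+d/2)=O(\sqrt d)(d/e)^{d/2}$. The function $\nu^2/2-d\log\nu$ has its minimum at $\sqrt d$ and exceeds that minimum by at most 4 on $[\sqrt d,\sqrt d+2]$. Finally, $\phi_\Lambda\le(\det\Lambda)^{-1/2}\phi$. □

We apply these lemmas repeatedly. Fix a deterministic Algorithm 2 with $T\le N$ steps, none redundant, and suppose that $H$ is regular. Let $\Pi_t$ be the orthogonal projector onto $\mathcal X_t=R_{t-1}^\perp$. Conditioning $\mathcal N(0,\Sigma)$ to lie in $\mathcal X_t$ gives a covariance $\Sigma_t$ on $\mathcal X_t$ with

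$$\Sigma_t^{-1}=\Pi_t\Sigma^{-1}|_{\mathcal X_t},\qquad N^{-3}I\preceq\Sigma_t\preceq I,\qquad\det\Sigma_t\ge N^{-3L}.\tag{3.5}$$

The last inequality holds because $\Sigma^{-1}-I$ has rank at most $L$. For $u\in\mathcal X_t$, write

$$\min_{v\in W_{t-1}}\|p_t-v-u\|_{D_t}^2=\|\bar p_t-u\|_{\bar D_t}^2+\text{constant}.$$

Here $\bar D_t\succeq0$ has kernel $W_{t-1}$ in $\mathcal X_t$. We have $\bar D_t\bar p_t\ne0$ because the step is not redundant.

Let $X_1$ consist of the Gaussian vectors that span $V$. If $V=W_{t-1}+\operatorname{range}X_t$, then step $t$ is the least-squares problem above, with data $(\bar D_t,\bar p_t,X_t)$ and $d=m-t$. It produces $w_t$ and $X_{t+1}=X_t'$. We have $W_t=\operatorname{span}\{w_1,\dots,w_t\}$, the answer $v_t$ is the minimizer over $W_t$, and the vector $r$ in (3.1) is $\Pi_tr_t$. Thus $h_0,w_1,\dots,w_t$ determine the first $t$ steps.

Let $\mathbb P_t$ be the law of the modified process in which, after each step $i\le t$, the matrix $X_{i+1}$ is replaced by a new matrix with independent $\mathcal N(0,\Sigma_{i+1})$ columns. The true law is $\mathbb P_0$. In all these processes $W_T\perp R_T$.

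Under $\mathbb P_T$, let $s_t$ be the least positive integer for which

$$\rho_t=s_t\,\Pi_tr_t/\|\Pi_tr_t\|$$

satisfies $\nu_t:=\|\rho_t\|_{\Sigma_t}\ge\sqrt m$. Then $\nu_t\le\sqrt m+1$. Define

$$z_t=w_t-\rho_t,\qquad\xi_t=\Sigma^{-1}\Sigma_t\rho_t,\qquad\gamma_t=-EH^T\xi_t,\qquad\eta_t=w_t-\Sigma\xi_t.$$

Since $\Pi_t\xi_t=\rho_t$ and $\Sigma\xi_t\in\mathcal X_t$, the vectors $\xi_1,\dots,\xi_t$ form a $\Sigma$-orthogonal basis of $R_t$. Moreover,

$$\|\xi_t\|_\Sigma=\nu_t,\qquad\eta_t=z_t-\Pi_tH\gamma_t,\qquad(\eta_i,\xi_t)=-\nu_t^2\mathbf 1_{i=t}.\tag{3.6}$$

Choose $c_t\in\mathbb Z^L$ with

$$\|c_t-\gamma_t\|_\infty\le1,\qquad\|z_t-\Pi_tHc_t\|^2\le\|\eta_t\|^2+N.\tag{3.7}$$

Such a vector exists, since independent unbiased rounding of the entries of $\gamma_t$ increases the expected square by at most $\|H\|_F^2/4$. With new independent standard Gaussian vectors $\zeta_t$, put

$$o_t=z_t+(I-\Pi_t)(Hc_t+\zeta_t),\qquad e_t=o_t-Hc_t.$$

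Call $a=(s_t,c_t)_{t\le T}$ the *label* of the run. By (2.3) and (3.5), both $s_t$ and $\|c_t\|$ are at most $N^2\sqrt n$. We consider only labels with these bounds; there are at most $e^{N^3}$ of them.

For a fixed label $a$, the run can be reconstructed from $h_0,o_1,\dots,o_T$. Indeed $z_t=\Pi_to_t$, and Lemma 3.4 recovers $w_t$ from $z_t$ and $s_t$. Extend this reconstruction to arbitrary observations by choosing a point of $\Omega$ by a fixed rule whenever no preimage exists. The reconstruction uses no other information about $H$.

Finally, let $\mathbb Q_a$ be the law under which $H$ has its original distribution and

$$o_t=Hc_t+e_t,$$

where the $e_t$ are standard Gaussian vectors, independent of each other and of $H$. Under $\mathbb Q_a$, the objects $R_t,\Pi_t,\bar D_t,\bar p_t$ are defined by the reconstruction.

**LEMMA 3.5.** (i) *If an event $\mathcal E$ depends only on $H,w_1,\dots,w_T$ and implies that $H$ is regular, then $\mathbb P_0(\mathcal E)\le e^{N^3}\mathbb P_T(\mathcal E)^{1/2}$.*

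(ii) *For every label $a$ and every event $\mathcal B$ depending only on $H,o_1,\dots,o_T$,*

$$\mathbb P_T(\mathcal B,\ H\text{ regular},\ \text{label}=a)\le e^{N^3}\mathbb Q_a(\mathcal B).$$

**PROOF.** (i) By (3.3), the law of $(H,w_1,\dots,w_t,X_{t+1})$ under $\mathbb P_{t-1}$ has a density with respect to its law under $\mathbb P_t$. This density is $\det(X_{t+1}^TSX_{t+1})$ divided by its conditional mean given $H,w_1,\dots,w_t$. The rest of the run is the same function of these variables in both processes. Hölder's inequality and (3.4), with $l=2T$, give

$$\mathbb P_{t-1}(\mathcal E)\le(em)^{2T}\,\mathbb P_t(\mathcal E)^{1-1/(2T)}.$$

Iterate, using $(1-1/(2T))^T\ge\frac12$ and $(em)^{2T^2}\le e^{N^3}$.

(ii) Condition on $H$ and the past. By Lemma 3.4, (3.5) and (3.7), the law of $z_t$ restricted to $\{(s_t,c_t)=(s,c)\}$ has density at most

$$O(\sqrt n)N^{3L/2}e^{N/2}\phi(z-\Pi_tHc)\le e^{N^2}\phi(z-\Pi_tHc)$$

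on $\mathcal X_t$. The corresponding density of $o_t$ on $\mathbb R^n$ is at most $e^{N^2}\phi(o-Hc)$. Multiply these bounds over $t\le T$. □

Extend $\bar D_t$ by zero on $R_{t-1}$. For $\tau>0$, and suppressing the index $t$, put

$$M_\tau=\tau\bar D_t(I+\tau\bar D_t)^{-1},\qquad u_\tau=M_\tau\bar p_t/\|M_\tau\bar p_t\|.$$

Notice that $0\preceq M_\tau\preceq I$, however ill-conditioned the query is.

**LEMMA 3.6.** *For each label $a$, with $\mathbb Q_a$-probability at least $1-e^{-N^4}$, the following hold for all $t\le T$.*

(a) *$\|e_t\|_\infty\le N^3$ and $\|(I-\Pi_t)e_t\|\le N^3$.*

(b) *Suppose that $|c_{i,j}|\le n^{1/10}$ for all $i<t$ and $j\ge2t-1$. Then, for these $j$ and all $\tau>0$, each of*

$$|(u_\tau,e_t)|,\qquad\sqrt n\,|(u_\tau,h_j)|,\qquad\frac{|(M_\tau o_t,e_t)-\operatorname{tr}M_\tau|}{\sqrt n},\qquad\Big|(M_\tau o_t,h_j)-\frac{c_{t,j}}n\operatorname{tr}M_\tau\Big|$$

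*is at most $n^{1/8}$.*

(c) *Suppose that $|c_{i,j}|\le n^{1/5}$ for all $i\le t$ and $j\ge2t$. Then, for these $j$ and all $u\in R_t$,*

$$\Big|\Big(h_j-\frac1n\sum_{i\le t}c_{i,j}e_i,\ u\Big)\Big|\le N^5n^{-1/2}\|u\|.$$

**PROOF.** We show that, for each $t$, part (a) fails with probability at most $e^{-N^5}$, and that the same bound holds for the failure of (b) or of (c) on the event that (a) holds at all steps. A union bound then completes the proof.

Part (a) follows from Gaussian tail bounds, since $I-\Pi_t$ has rank less than $N$ and is independent of $e_t$.

For (b), let $\mathbb Q'$ be the law obtained by deleting the terms $c_{i,j}h_j$, $j\ge2t-1$, from the observations $o_i$, $i<t$. Given $H$, this shifts a standard Gaussian vector by a vector of squared length $O^*(n^{1/5})$, because $\|h_j\|\le N$ always. By the Cauchy–Schwarz inequality, every event $\mathcal B$ satisfies

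$$\mathbb Q_a(\mathcal B)\le\exp(O^*(n^{1/5}))\,\mathbb Q'(\mathcal B)^{1/2}.\tag{3.8}$$

Under $\mathbb Q'$, condition on $h_0,\dots,h_{2t-2}$ and $o_1,\dots,o_{t-1}$. This fixes the curve $\tau\mapsto(M_\tau,u_\tau)$. In an eigenbasis of $\bar D_t$, the entries of $M_\tau$ and the squared entries of $u_\tau$ are rational functions of degree at most $2n$ with values in $[0,1]$. The entries of $u_\tau$ do not change sign. Each entry therefore has total variation $O(n)$, so the curve has length $O(n^2)$ and admits an $n^{-2}$-net of size $O(n^4)$.

The entries of $e_t$ and $\sqrt nh_j$, $j\ge2t-1$, remain independent, with mean zero and variance one. At a point of the net, $(u_\tau,e_t)$ and $\sqrt n(u_\tau,h_j)$ are linear forms in them with unit coefficient vectors. The expressions $(M_\tau o_t,e_t)$ and $\sqrt n(M_\tau o_t,h_j)$ are quadratic polynomials, with respective means $\operatorname{tr}M_\tau$ and $c_{t,j}\operatorname{tr}M_\tau/\sqrt n$. Since $\|c_t\|=O^*(\sqrt n)$, their linear parts have coefficient norm $O^*(\sqrt n)$. Their quadratic parts have operator norm $O^*(1)$ and Frobenius norm $O^*(\sqrt n)$.

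By (F1), all four quantities in (b) are at most $\frac12n^{1/8}$ throughout the net, except with $\mathbb Q'$-probability $\exp(-n^{1/4}N^{-O(1)})$. By (3.8), the exceptional $\mathbb Q_a$-probability is at most $e^{-N^5}$. When (a) holds, passing from the net to the curve changes each quantity by $o(1)$.

For (c), condition on $h_0,\dots,h_{2t-1}$ and $o_1,\dots,o_t$. This fixes $R_t$ and the vectors

$$\tilde o_i=e_i+\sum_{j\ge2t}c_{i,j}h_j,\qquad i\le t.$$

Part (a) implies $\|\tilde o_i\|_\infty\le2N^3$, so we need only consider conditioning values with this property. The rows of $(\sqrt nh_j)_{j\ge2t}$ are conditionally independent. The law of row $l$, denoted by $\chi$, is its original law reweighted by

$$\exp\Big((b,\chi)-\frac1{2n}\sum_{i\le t}\Big(\sum_{j\ge2t}c_{i,j}\chi_j\Big)^2\Big),\qquad b_j=\frac1{\sqrt n}\sum_{i\le t}c_{i,j}(\tilde o_i)_l.$$

Since $(b,\chi)=O^*(n^{-3/10})$, this weight equals $1+(b,\chi)+O^*(n^{-3/5})$. The original law has mean zero and identity covariance. The conditional mean is therefore $b+O^*(n^{-3/5})$.

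It follows that the conditional mean of $h_j$ is within $O^*(n^{-3/5})$ of $n^{-1}\sum_ic_{i,j}\tilde o_i$ in Euclidean norm. Replacing $\tilde o_i$ by $e_i$ makes another error of that order. Finally, apply (F1) along an orthonormal basis of $R_t$. Except with probability $e^{-N^5}$, each such coordinate of each $h_j$, $j\ge2t$, is within $N^4n^{-1/2}$ of its conditional mean. This proves (c). □

We can now show that each solve exposes only a bounded number of the vectors $h_j$.

**THEOREM 3.7.** *Let $4k+3<L$, and apply any Algorithm 1 with $k$ solves to the random problem of Section 2. With probability $1-O(n^{-2})$,*

$$|(h_j,P\hat x)|\le n^{-1/3}\|P\hat x\|\qquad\text{for all }j\ge4k+3.\tag{3.9}$$

**PROOF.** Apply Lemma 3.1 and fix the random seed of the resulting Algorithm 2. Let $\mathcal E$ be the event that $H$ is regular and that $|(h_j,u)|>n^{-1/3}$ for some $j>2T$ and some unit vector $u\in R_T$. It suffices to bound $\mathbb P_0(\mathcal E)$.

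Consider a run under $\mathbb P_T$ with regular $H$, and suppose that the conclusions of Lemma 3.6 hold for its label. We prove by induction on $t$ that

$$|c_{i,j}|,\ |(h_j,\xi_i)|\le n^{1/10}\qquad(i\le t,\ j\ge2t+1).\tag{3.10}$$

We first record three facts. By Lemma 3.6(a), (3.6) and (3.7), $\|e_i-\eta_i\|=O^*(1)$. Also $\|\xi_t\|=O^*(\sqrt n)$ and $\eta_t\in\mathcal X_t$. Hence (3.6) gives

$$(e_i,\xi_t)=-m\mathbf 1_{i=t}+O^*(\sqrt n),\qquad(e_t,\rho_t)=-m+O^*(\sqrt n).\tag{3.11}$$

Next, $\Sigma$-orthogonality shows that every $u\in R_t$ has the form

$$u=\sum_{i\le t}\theta_i\xi_i,\qquad|\theta_i|\le\|u\|/\sqrt m.\tag{3.12}$$

Finally, put $\beta_t=H^T\xi_t+\gamma_t/2$. Since $I-E/2=J^{-1}$,

$$H^T\xi_t=J\beta_t,\qquad\gamma_t=2(I-J)\beta_t.\tag{3.13}$$

Both matrices in (3.13) are tridiagonal with bounded entries.

Assertion (3.10) is empty for $t=0$. Assume it for $t-1$. By (3.1), $\rho_t=\tau\bar D_t(\bar p_t/\sigma-w_t)$ for some $\tau,\sigma>0$. Substituting $w_t=z_t+\rho_t$ gives

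$$\rho_t=\mu u_\tau-M_\tau o_t,\qquad|\mu|\le\|\rho_t\|+\|o_t\|=O^*(\sqrt n).\tag{3.14}$$

Take the inner product of (3.14) with $e_t$. Lemma 3.6(b) and (3.11) yield

$$n^{-1}\operatorname{tr}M_\tau=\tfrac12+O^*(n^{-3/8}).$$

Taking the inner product with $h_j$ then yields

$$(h_j,\rho_t)=-\tfrac12c_{t,j}+O^*(n^{1/8}),\qquad j\ge2t-1.$$

Since $\xi_t-\rho_t\in R_{t-1}$, the induction hypothesis and (3.12) give $(h_j,\xi_t-\rho_t)=O^*(n^{1/10})$. Thus $\beta_{t,j}=O^*(n^{1/8})$ for $j\ge2t-1$. By (3.13) and (3.7), $|c_{t,j}|\le n^{1/5}$ for $j\ge2t$.

The hypothesis of Lemma 3.6(c) is now satisfied. Apply it with $u=\xi_i$ and use (3.11). For $i\le t$ and $j\ge2t$,

$$(h_j,\xi_i)=\frac1n\sum_{l\le t}c_{l,j}(e_l,\xi_i)+O^*(1)=-\tfrac12c_{i,j}+O^*(1).$$

Hence $\beta_{i,j}=O^*(1)$ for these indices. By (3.13), both quantities in (3.10) are $O^*(1)$ for $j\ge2t+1$. None of the implicit exponents depends on $t$, so the induction is complete.

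By (3.10) and (3.12), every unit vector $u\in R_T$ satisfies $|(h_j,u)|\le Tn^{1/10}/\sqrt m\le n^{-1/3}$ for $j>2T$. Thus $\mathcal E$ does not occur in the run considered.

Summing over the labels and using Lemmas 3.5(ii) and 3.6, we obtain $\mathbb P_T(\mathcal E)\le e^{2N^3-N^4}$. Lemma 3.5(i) gives $\mathbb P_0(\mathcal E)\le e^{2N^3-N^4/2}\le n^{-2}$. □

**THEOREM 3.8.** *There is an absolute constant $c_0$ with the following property. Let $\kappa\ge2$, $0<\varepsilon\le\frac12$ and $n=2m\ge(\kappa/\varepsilon)^{c_0}$, and let $F$ be as in (1.2). There is a distribution of problems (1.1), with $BB^T=I$, $C=0$ and $g=0$, on which every Algorithm 1 using*

$$k\le\frac{\sqrt\kappa}{16}\log\frac1{2\varepsilon}-1\tag{3.15}$$

*solves satisfies*

$$\Pr\{\|\hat x-x^*\|\le\varepsilon\|x^*\|\}\le1/n.$$

**PROOF.** Put

$$b=\sqrt{(\kappa+1)/2},\qquad q=\frac{b-1}{b+1},\qquad L=\lceil\kappa/\varepsilon\rceil.$$

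Then $1-q\ge1/\kappa\ge1/L$. For large $c_0$, the dimension is sufficiently large and $L\le N^{1/10}$.

The function $b\log\frac{b+1}{b-1}$ decreases and is less than $2\sqrt2$ at $b=\sqrt{3/2}$. Since $\sqrt\kappa\le\sqrt2\,b$, we get $\log(1/q)\le4/\sqrt\kappa$. With $j_0=4k+3$, condition (3.15) therefore gives

$$q^{j_0}\ge2\varepsilon,\qquad L-j_0\ge\kappa.\tag{3.16}$$

Let $\beta$ be the positive unit vector proportional to $(1,q,\dots,q^{L-1})$. Since $q+q^{-1}=2+8/(\kappa-1)$, definition (2.1) gives

$$\kappa\beta-\frac{\kappa-1}2J\beta=\Big(I+\frac{\kappa-1}2K\Big)\beta=(\vartheta,0,\dots,0)^T\tag{3.17}$$

for some $\vartheta>0$. Set $\lambda=\sqrt{n/N}$ and $f=\lambda\vartheta h_0$. With probability at least $1-1/n$, the matrix $H$ is regular and the conclusions of Lemma 3.2 and Theorem 3.7 hold. We show that the algorithm fails on this event.

We first locate the solution. Put $\bar x=\lambda PH\beta=\lambda(H\alpha+u)$. Then $\|\lambda u\|_\infty\le N^{-1/2}\log n\le1$. For $i\notin Z$ we have $\bar x_i=\lambda u_i$, so $|\psi(\bar x_i)-\lambda u_i|\le\lambda^2u_i^2$. For $i\in Z$ this difference is at most 2. By (2.2),

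$$\|\psi(\bar x)-\lambda u\|\le2\lambda N^{-1/2}\log n+2\lambda\sqrt{2L/N}\le\lambda N^{-1/3}.$$

Thus $F(\bar x)$ is within $\kappa\lambda N^{-1/3}$ of $\kappa\bar x-(\kappa-1)\lambda H\alpha$. Lemma 3.2 and (3.17) give

$$\|P(F(\bar x)-f)\|\le2\kappa\lambda N^{-1/3}\le\varepsilon\lambda/10.$$

Both $\bar x$ and $x^*$ lie in $\ker B$, and $P(F(x^*)-f)=0$. Since $F$ is strongly monotone with modulus one,

$$\|x^*-\bar x\|\le\varepsilon\lambda/10,\qquad\|x^*\|\le1.1\lambda.$$

Suppose that $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. Then $\|P\hat x-\bar x\|\le1.2\varepsilon\lambda$ and $\|P\hat x\|\le2\lambda$. With $H_*=(h_j)_{j\ge j_0}$, inequality (3.9) gives

$$\|H_*^T\bar x\|\le1.2\varepsilon\lambda\|H_*\|+2\lambda\sqrt L\,n^{-1/3}\le1.5\varepsilon\lambda.$$

On the other hand, $H^T\bar x=\lambda(\frac12J\beta+O(n^{-1/3}))$, and (3.17) shows that $(\frac12J\beta)_j\ge\beta_j$ for $j\ge1$. By (3.16),

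$$\sum_{j\ge j_0}\beta_j^2\ge q^{2j_0}(1-q^{2(L-j_0)})\ge4\varepsilon^2(1-e^{-2}).$$

Hence $\|H_*^T\bar x\|\ge1.7\varepsilon\lambda$, a contradiction. □

**REMARK 3.9.** By averaging, each randomized algorithm satisfying (3.15) has a fixed instance on which it succeeds with probability at most $1/n$. Combine this with Remark 2.1. For $\kappa\ge2$, $\varepsilon\le\frac14$ and $\sqrt\kappa\log(1/\varepsilon)$ larger than an absolute constant, the optimal dimension-independent number of solves is $\Theta(\sqrt\kappa\log(1/\varepsilon))$. This holds for deterministic and for randomized algorithms.

## 4. An example from linear programming

The same random matrices give a lower bound for the linear program

$$\min\{\|x\|_1:\ Bx=0,\ (f,x)=1\}.\tag{4.1}$$

Each reweighted least-squares step or interior-point step for (4.1) reduces to a bounded number of solves (1.4), with $C=0$ and diagonal $A$. We again allow every symmetric positive-definite $A$.

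**THEOREM 4.1.** *There is an absolute constant $c>0$ such that, for every sufficiently large even $n$, there is a distribution of pairs $(B,f)$ with $BB^T=I$ and the following property. Any Algorithm 1 with $C=0$ and at most $n^c$ solves returns, with probability at most $1/n$, a feasible point of (4.1) whose value is within a factor $n^c$ of the minimum.*

**PROOF.** Take $c=\delta/8$, $L=\lfloor N^{1/2}\rfloor$, $q=0$ and $f=h_0$. Let $k\le N^{1/8}$ and $j_0=4k+3$. Given $H$, the space $\Sigma^{1/2}\ker B$ is uniformly distributed. With probability at least $1-1/n$, this space satisfies (F3), the matrix $H$ is regular, and the conclusions of Lemma 3.2 and Theorem 3.7 hold. We work on this event.

Let $\beta_j=1-j/L$ and $\bar x=PH\beta$. Then $\|\beta\|^2\le L$ and $(K\beta,\beta)=1/(4L)$. The first assertion of Lemma 3.2 gives

$$\|H\beta-\bar x\|^2=\tfrac12(K\beta,\beta)+O(Ln^{-1/3})\le1/L.$$

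Consequently $(f,\bar x)\ge\frac12$ and

$$\|\bar x\|_1\le\sqrt{|Z|}\,\|H\beta\|+\sqrt{n/L}\le2\sqrt{n/L}.$$

The minimum in (4.1) is therefore at most $4\sqrt{n/L}$.

Now suppose that the output $\hat x$ is feasible, and put $z=\Sigma^{1/2}\hat x$. Since $z-\hat x\in\operatorname{range}H$, these vectors agree outside $Z$. By (F3),

$$\|\hat x\|_1\ge\|z\|_1-\sqrt{|Z|}\,\|z\|\ge\tfrac12c_*\sqrt n\,\|z\|.$$

We claim that $\|z\|^2\ge1/(64j_0)$. We may assume that $\|z\|\le1$, so that $\|\hat x\|\le N^{3/2}$ by (2.3). The vector $a=H^T\hat x$ has $a_0=1$, and $|a_{j_0}|\le\frac12$ by (3.9). Thus $(Ka,a)\ge1/(16j_0)$, and

$$\|z\|^2=\|\hat x\|^2-(Ea,a)\ge((I-E)a,a)-n^{-1/3}\|\hat x\|^2\ge\frac1{32j_0}-n^{-1/3}N^3\ge\frac1{64j_0}.$$

The ratio of $\|\hat x\|_1$ to the minimum is at least $(c_*/64)\sqrt{L/j_0}$. For large $n$ this exceeds $N^{1/8}=n^c$. □

Theorem 4.1 rules out a polylogarithmic number of solves in this model. Its exponent is small and has not been optimized, so it does not show that the $\sqrt n$ iteration bound of interior-point methods is optimal for randomized algorithms. Both lower bounds charge for every right-hand side. They do not cover nonsymmetric leading blocks or preconditioners built from the entries of $B$. Determining the sharp randomized exponent remains open.

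## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression", *Proc. SODA* (2019); arXiv:1901.06764.

[2] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial", *Proc. STOC* (2022).

[3] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization", *Math. Program.* **178** (2019) 327–360.

[4] A. S. Bandeira, D. Kunisky and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems", *Proc. ITCS* (2020).

[5] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing", *IEEE Trans. Inform. Theory* **57** (2011) 764–785.

[6] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems", *SIAM J. Imaging Sci.* **2** (2009) 183–202.

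[7] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model", *Comm. Math. Phys.* **325** (2014) 333–366.

[8] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, "Analysis of the inexact Uzawa algorithm for saddle point problems", *SIAM J. Numer. Anal.* **34** (1997) 1072–1092.

[9] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression", *Proc. COLT* (2020); arXiv:1911.02212.

[10] X. J. Chen, "Global and superlinear convergence of inexact Uzawa methods for saddle point problems with nondifferentiable mappings", *SIAM J. Numer. Anal.* **35** (1998) 1130–1148.

[11] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss", *Random Structures Algorithms* **22** (2003) 60–65.

[12] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842 (2026).

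[13] H. C. Elman and G. H. Golub, "Inexact and preconditioned Uzawa algorithms for saddle point problems", *SIAM J. Numer. Anal.* **31** (1994) 1645–1661.

[14] A. Ene and A. Vladu, "Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares", arXiv:1902.06391 (2019).

[15] Q. Y. Hu and J. Zou, "Nonlinear inexact Uzawa algorithms for linear and nonlinear saddle point problems", *SIAM J. Optim.* **16** (2006) 798–825.

[16] Y. T. Lee and A. Sidford, "Path finding methods for linear programming", *Proc. FOCS* (2014).

[17] J.-L. Li, T.-Z. Huang and L. Li, "Analysis of the inexact Uzawa algorithms for nonlinear saddle-point problems", *ANZIAM J.* **51** (2010) 369–382.

[18] M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes", *Discrete Comput. Geom.* **51** (2014) 926–963.

[19] Yu. Nesterov, *Introductory lectures on convex optimization* (Kluwer, Boston, 2004).

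[20] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming", *Math. Program.* **40** (1988) 59–93.

[21] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration", *Electron. Commun. Probab.* **18** (2013), no. 82.

[22] O. Shamir, "A simple complexity lower bound for solving $Ax=b$", arXiv:2609.10874 (2026).

[23] S. J. Szarek, "On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$", *Bull. Acad. Polon. Sci.* **26** (1978) 691–694.

[24] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error", *Proc. COLT* (2015).

[25] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Ann. Oper. Res.* **62** (1996) 233–252.

[26] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", *Adv. Neural Inf. Process. Syst.* **29** (2016).
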